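# A Pathwise Regret Proof for Safe Linear Bandits with Local Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing unknown safety constraints may observe each one only while acting in the region where it applies. For $M$ affine constraints of this kind, Varma, Lale and Anandkumar showed that Safe-LinUCB and Safe-LinTS stay safe and have $\tilde{\mathcal O}(\sqrt{MT})$ regret with high probability. We give a short, self-contained proof of both guarantees. One identity produces an action that is both certified safe and optimistic. For Thompson Sampling, we record whether the sampled index reaches the UCB index at that action. A Chernoff bound on these indicators and two pathwise inequalities then bound the regret. The proof never conditions on optimism or on a confidence event, and never takes an expectation over the played action. It recovers the stated UCB constants for every regularizer, and improves the dependence of the Thompson Sampling bound on the optimism probability $p$ from $1/p$ to $1/\sqrt p$.

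## 1. Introduction

In a stochastic linear bandit (SLB), an agent repeatedly picks a vector and receives a noisy linear reward. Upper confidence bound (UCB) methods have a short analysis: optimism bounds the regret of each round by a confidence width, and a determinant bounds the sum of the squared widths (Abbasi-Yadkori et al., 2011).

**Safe Decision-Making:** Unknown constraints disturb this argument, because the agent may be unable to certify that the best action is safe. Thompson Sampling (TS) adds a second difficulty, since it is optimistic only in some rounds. The main result of Varma et al. (2023), their Theorems 3.4 and 4.1, overcomes both difficulties for affine constraints with local feedback. We reprove these two theorems. Their separate extensions, including the one to nonlinear constraints, are not treated here.

**Prior Work on Safe Optimism:** Shrinking the optimal action toward a known safe action is an idea of Moradipari et al. (2021) and Pacchiano et al. (2021). Hutchinson et al. (2024) control such a shrinkage by the width at the shrunken point. Varma et al. carry out the calculation twice: by cases for UCB, and inside a conditional probability for TS. We use the shrinkage factor from their TS proof.

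**Prior Work on Non-Optimistic Rounds:** The usual route bounds the regret by the conditional expectation of the played width, and then converts expected widths to realized ones (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017). Varma et al. follow it. The most concise high-probability version we know is that of Lee & Oh (2024), for unconstrained bandits. It replaces conditioning on optimism by a conditional Markov inequality, but keeps the conversion and needs the joint probability of optimism and concentration. Kitamura et al. (2026) obtain a UCB-like proof by changing the algorithm, and also keep the conversion. Gangrade & Saligrama (2025) analyze another safe algorithm on a convex domain by looking back to an earlier good round.

Closest to our argument is that of Hamidi & Bayati (2020). They compare the optimal reward with a *baseline*, the largest lower confidence bound, and use squared gaps to obtain a $1/\sqrt p$ bound on expected regret. We borrow both ideas and apply them along each sample path.

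**Our contributions**

1. Optimism is proved once for both algorithms, from one identity and without cases (Theorem 3.2).

2. We replace the optimism event of TS by a comparison of the two indices at one point (Lemma 4.1). This comparison succeeds with probability at least $p$ after *every* history. Good events therefore enter only through a final union bound, and the usual correction from $p$ to $p/2$ disappears.

3. We apply concentration to these indicators, weighted by the squared baseline gap. This removes both the passage to expected widths and the passage back. The only martingale argument beyond the confidence sets is a short Chernoff bound (Lemma C.2).

*Table 1. Analyses of randomized exploration. Here $p$ is the probability of a good sample.*

| Work | Setting | Guarantee | Non-optimistic rounds | Factor |
|---|---|---|---|---|
| Hamidi & Bayati (2020) | Unconstrained | Expectation | Baseline, second moments | $1/\sqrt p$ |
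| Varma et al. (2023) | Local constraints | High probability | Conditioning, expected widths, Azuma | $1/p$ |
| Lee & Oh (2024) | Unconstrained | High probability | Markov, expected widths, martingale bound | $1/p$ |
| Gangrade & Saligrama (2025) | Global constraints | High probability | Look-back, rescaling, martingale bound | $1/p$ |
| **This paper** | Local constraints | High probability | Baseline, Chernoff | $1/\sqrt p$ |

Appendices A and B contain the proofs. Appendix C proves the two standard probability lemmas that they use.

## 2. Problem Formulation

**Notation.** Write $\|x\|_A=\sqrt{x^\top Ax}$ and $[n]=\{1,\dots,n\}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $a_+=a\vee0$. The norm $\|\cdot\|$ is Euclidean, also for sequences indexed by $t\in[T]$.

**Reward Model.** In round $t$ the agent plays $x_t\in D_0\subset\mathbb R^d$ and sees $r_t=\mu^\top x_t+\eta_t^r$, where $\mu$ is unknown.

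**Safety Constraints.** Constraint $i\in[M]$ has a known feedback set $\Gamma_i\subseteq D_0$ and unknown parameters $\gamma_i,c_i$. If $x_t\in\Gamma_i$, the agent also sees $\tilde y_t^i=\gamma_i^\top x_t+c_i+\eta_t^i$. As in equation (2) of Varma et al., an action is *safe* if it lies in
$$D_0^{\rm safe}=\bigcup_{i\in[M]}\{x\in\Gamma_i:\gamma_i^\top x+c_i\le\tau\},$$
where $\tau$ is known.

**Regret.** Let $x^*$ maximize $\mu^\top x$ over $D_0^{\rm safe}$, and let $i^*$ index a member of the union that contains $x^*$. Put
$$\operatorname{gap}(x)=\mu^\top(x^*-x),\qquad R_T=\sum_{t=1}^T\operatorname{gap}(x_t).$$
Let $F_t$ be the history through round $t$, including the agent's randomness. We use the usual conventions: sets are Borel, $\sigma$-algebras are complete, and the algorithms' maximizers exist and are chosen measurably.

**Assumption 2.1 (Subgaussian noise).** Given $F_{t-1}$ and the agent's random choices in round $t$, each of $\eta_t^r,\eta_t^i$ is $R$-sub-Gaussian.

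**Assumption 2.2 (Boundedness).** We have $\|\mu\|,\|\gamma_i\|\le S$. On $D_0$, $\|x\|\le L$ and $|\mu^\top x|\le1$. On $\Gamma_i$, $\|x-x_i^s\|\le L$, with $x_i^s$ as below.

**Assumption 2.3 (Known safe actions).** For each $i$, the agent is given $x_i^s\in\Gamma_i$ and the value $\tau_i^s=\gamma_i^\top x_i^s+c_i<\tau$.

In particular, $\operatorname{gap}\le2$ on $D_0$. Set
$$\Delta_i=\tau-\tau_i^s,\qquad k_i=2LS/\Delta_i,\qquad k=\max_i k_i.$$
Constraint $i$ then reads $\gamma_i^\top(x-x_i^s)\le\Delta_i$. Varma et al. sometimes write $S_\gamma$ or $S^\gamma$ for the norm bound. We use the common bound $S$ of their assumptions and pseudocode.

## 3. Safe-LinUCB

**Parameter Estimation.** Let $\phi_{i,t}=(x_t-x_i^s)\mathbf 1\{x_t\in\Gamma_i\}$, and let $N_i(t)$ count the visits to $\Gamma_i$ before round $t$. The algorithm forms
$$V_t=\lambda I+\sum_{j<t}x_jx_j^\top,\qquad \hat\mu_t=V_t^{-1}\sum_{j<t}r_jx_j,$$
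$$A_{i,t}=\lambda I+\sum_{j<t}\phi_{i,j}\phi_{i,j}^\top,\qquad \hat\gamma_{i,t}=A_{i,t}^{-1}\sum_{j<t:\,x_j\in\Gamma_i}(\tilde y_j^i-\tau_i^s)\phi_{i,j}.$$
Its confidence radii are
$$\beta_t=R\sqrt{(d\vee2)\log\tfrac{1+(t-1)L^2/\lambda}{\delta}}+\sqrt\lambda S,\qquad \beta_t^i=R\sqrt{(d\vee2)\log\tfrac{M(1+N_i(t)L^2/\lambda)}{\delta}}+\sqrt\lambda S.$$
These are the original radii when $d\ge2$. For $d=1$ the factor $2$ is a needed correction. Without it, the interval fails after one Gaussian observation at $x=L$ with probability $\delta^{(1+\lambda/L^2)/2+o(1)}$ as $\delta\to0$, which exceeds $\delta$ if $\lambda<L^2$.

Define the widths $w_t(x)=\beta_t\|x\|_{V_t^{-1}}$ and $w_t^i(x)=\beta_t^i\|x-x_i^s\|_{A_{i,t}^{-1}}$. Let $\mathcal E$ be the event that, for all $t,i,x$,
$$|(\hat\mu_t-\mu)^\top x|\le w_t(x),\qquad |(\hat\gamma_{i,t}-\gamma_i)^\top(x-x_i^s)|\le w_t^i(x).\tag{1}$$
Applying Lemma C.1 at level $\delta$ to the reward and at level $\delta/M$ to each constraint gives $\mathbb P(\mathcal E)\ge1-2\delta$.

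**Safety Construction.** Call a pair $(x,i)$ *certified* in round $t$ if $x\in\Gamma_i$ and
$$\hat\gamma_{i,t}^\top(x-x_i^s)+w_t^i(x)\le\Delta_i.\tag{2}$$
The pairs $(x_i^s,i)$ are always certified. On $\mathcal E$, the left side of (2) is at least $\gamma_i^\top(x-x_i^s)$, so certified actions are safe. Both algorithms play only certified pairs, so both are safe on $\mathcal E$.

**Acting Optimistically.** Safe-LinUCB plays a certified pair $(x_t,i_t)$ that maximizes
$$\mathbf{ucb}_t(x,i)=\hat\mu_t^\top x+w_t(x)+k_iw_t^i(x).$$

### 3.1. Theoretical guarantees for Safe-LinUCB

**Assumption 3.1 (Star convexity at the optimum).** The segment from $x_{i^*}^s$ to $x^*$ lies in $\Gamma_{i^*}$.

Both analyses use the following $F_{t-1}$-measurable point of this segment:
$$z_t=x_{i^*}^s+\alpha_t(x^*-x_{i^*}^s),\qquad \alpha_t=\frac{\Delta_{i^*}}{\Delta_{i^*}+2w_t^{i^*}(x^*)}.$$
Since $w_t^{i^*}(z_t)=\alpha_tw_t^{i^*}(x^*)$, it satisfies
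$$2w_t^{i^*}(z_t)=(1-\alpha_t)\Delta_{i^*}.\tag{3}$$

**Theorem 3.2 (Optimism).** *On $\mathcal E$, for every $t$, the pair $(z_t,i^*)$ is certified and $\mathbf{ucb}_t(z_t,i^*)\ge\mu^\top x^*$.*

The proof, in Appendix A.1, uses (3) twice. The safety margin gained by shrinking covers the uncertainty, and the bonus covers the reward lost.

To sum the widths, put $\bar\beta=\max_i\beta_T^i$ and
$$H=d\log\Big(1+\frac{TL^2}{d\lambda}\Big),\qquad B(a,b)=\Big(a\beta_T+(b\bar\beta+2\sqrt2)\sqrt M\Big)\sqrt H.$$

**Lemma 3.3 (Total width).** *For any $a,b\ge0$ and any played pairs with $x_t\in\Gamma_{i_t}$, the sequence $m_t=2\wedge\big(aw_t(x_t)+bw_t^{i_t}(x_t)\big)$ satisfies $\|m\|\le B(a,b)$.*

This is the standard elliptical potential argument (Abbasi-Yadkori et al., 2011). Appendix A.2 arranges it so that no lower bound on $\lambda$ or $\beta_T$ is needed.

**Theorem 3.4 (Regret Bound).** *Under Assumptions 2.1–2.3 and 3.1, let $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-2\delta$, Safe-LinUCB plays only safe actions and*
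$$R_T\le\sqrt T\,B(2,k)\le2\beta_T\sqrt{2TH}+(k\bar\beta+2)\sqrt{2MTH}.$$

See Appendix A.3. Theorem 3.4 of Varma et al. is the last bound with $H$ enlarged to $H+d\log(1/\delta)$.

## 4. Safe-LinTS

Safe-LinTS uses the same estimates and certification rule. In round $t$ it draws $\eta_t,\eta_t^c\in\mathbb R^d$, independently of each other and of the past. It then plays a certified pair $(x_t,i_t)$ that maximizes
$$\mathbf{ts}_t(x,i)=\hat\mu_t^\top x+\beta_tx^\top V_t^{-1/2}\eta_t+\beta_t^i(x-x_i^s)^\top A_{i,t}^{-1/2}\eta_t^c.$$
For all unit vectors $u$ and all $\varepsilon\in(0,1)$, the perturbations must satisfy
$$\mathbb P(u^\top\eta_t\ge1)\ge p_1,\qquad \mathbb P(u^\top\eta_t^c\ge k)\ge p_2,\tag{4}$$
$$\mathbb P(\|\eta_t\|>\rho_\varepsilon)\le\varepsilon/2,\qquad \mathbb P(\|\eta_t^c\|>k\rho_\varepsilon)\le\varepsilon/2.\tag{5}$$
Here $\rho_\varepsilon=\sqrt{cd\log(c'd/\varepsilon)}$, and $p_1,p_2,c,c'$ are positive constants. Put $p=p_1p_2$, $\rho=\rho_{\delta/T}$, and
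$$I_t=\mathbf 1\{\mathbf{ts}_t(z_t,i^*)\ge\mathbf{ucb}_t(z_t,i^*)\},$$
where both indices are computed from the history of Safe-LinTS.

**Lemma 4.1 (Index comparison).** *Almost surely, $\mathbb P(I_t=1\mid F_{t-1})\ge p$.*

Theorem 3.2 does not depend on how past actions were chosen. On $\mathcal E$, it therefore makes every round with $I_t=1$ optimistic.

**Theorem 4.2 (Regret Bound).** *Under Assumptions 2.1–2.3 and 3.1, let $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-4\delta$, Safe-LinTS plays only safe actions and*
$$R_T\le4\sqrt{\frac Tp\Big(B(1+\rho,k\rho)^2+\log\frac1\delta\Big)}=\tilde{\mathcal O}\big(d^{3/2}\sqrt{MT}\big).$$

For a target failure probability $\delta_0$, taking $\delta=\delta_0/4$, or the original choice $\delta=\delta_0/(6T)$, gives Theorem 4.1 of Varma et al.

The proofs are in Appendix B. They use a baseline gap $g_t$ that is fixed before the perturbations are drawn. In every round, the regret is at most $g_t$ plus the played width. When $I_t=1$, $g_t$ is itself at most twice the played width. Because $g_t$ is fixed in advance, these rounds carry a share of order $p$ of $\sum_t g_t^2$.

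## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Abeille, M. and Lazaric, A. Linear Thompson sampling revisited. *Electronic Journal of Statistics*, 11:5165–5197, 2017.

Agrawal, S. and Goyal, N. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

Freedman, D. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1, 1973.

Gangrade, A. and Saligrama, V. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.

Hamidi, N. and Bayati, M. A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152, 2020.

Hutchinson, S., Turan, B., and Alizadeh, M. Directional optimism for safe linear bandits. *AISTATS*, 2024. arXiv:2308.15006.

Kitamura, T., Liu, S., and Szepesvári, C. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.

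Lee, H. and Oh, M. Improved regret of linear ensemble sampling. arXiv:2411.03932, 2024.

Moradipari, A., Amani, S., Alizadeh, M., and Thrampoulidis, C. Safe linear Thompson sampling with side information. *IEEE Transactions on Signal Processing*, 69:3755–3767, 2021.

Pacchiano, A., Ghavamzadeh, M., Bartlett, P., and Jiang, H. Stochastic bandits with linear constraints. *AISTATS*, 2021.

Varma, N., Lale, S., and Anandkumar, A. Stochastic linear bandits with unknown safety constraints and local feedback. *ICML Workshop on New Frontiers in Learning, Control, and Dynamical Systems*, 2023.

# Appendix

## A. Proofs of Section 3 - Safe-LinUCB

### A.1. Proof of Theorem 3.2

Write $i=i^*$. Assumption 3.1 gives $z_t\in\Gamma_i$. By (1), the safety of $x^*$, and (3),
$$\hat\gamma_{i,t}^\top(z_t-x_i^s)+w_t^i(z_t)\le\alpha_t\gamma_i^\top(x^*-x_i^s)+2w_t^i(z_t)\le\alpha_t\Delta_i+(1-\alpha_t)\Delta_i=\Delta_i.$$
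So $(z_t,i)$ is certified. By (1), (3) and $\|x^*-z_t\|\le(1-\alpha_t)L$,
$$\mathbf{ucb}_t(z_t,i)\ge\mu^\top z_t+k_iw_t^i(z_t)=\mu^\top z_t+(1-\alpha_t)LS\ge\mu^\top x^*.\qquad\square$$

### A.2. Proof of Lemma 3.3

Take any vectors $\phi_1,\dots,\phi_T$ of norm at most $L$, and any $q\ge0$. Put
$$G_t=\lambda I+\sum_{j<t}\phi_j\phi_j^\top,\qquad y_t=\|\phi_t\|^2_{G_t^{-1}},\qquad \ell_t=2\wedge q\sqrt{y_t}.$$
Since $\ell_t^2\le q^2y_t$ and $\ell_t^2\le4$, we have $(2+y_t)\ell_t^2\le2q^2y_t+4y_t$. The inequality $2y/(2+y)\le\log(1+y)$ for $y\ge0$ then gives $\ell_t^2\le(q^2+2)\log(1+y_t)$. As $\det G_{t+1}=(1+y_t)\det G_t$,
$$\sum_{t=1}^T\ell_t^2\le(q^2+2)\log\det(G_{T+1}/\lambda)\le(q+\sqrt2)^2H.\tag{6}$$
The last step uses AM–GM on the eigenvalues.

The radii are nondecreasing in $t$, so
$$m_t\le\big(2\wedge a\beta_T\|x_t\|_{V_t^{-1}}\big)+\big(2\wedge b\bar\beta\|\phi_{i_t,t}\|_{A_{i_t,t}^{-1}}\big).$$
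By (6), the first sequence has norm at most $(a\beta_T+\sqrt2)\sqrt H$. Summing (6) over the $M$ sequences $(\phi_{i,t})_t$ shows that the second has norm at most $(b\bar\beta+\sqrt2)\sqrt{MH}$. These two bounds add up to at most $B(a,b)$. $\square$

### A.3. Proof of Theorem 3.4

On $\mathcal E$, Theorem 3.2, the selection rule and (1) give
$$\mu^\top x^*\le\mathbf{ucb}_t(z_t,i^*)\le\mathbf{ucb}_t(x_t,i_t)\le\mu^\top x_t+2w_t(x_t)+kw_t^{i_t}(x_t).$$
Since also $\operatorname{gap}(x_t)\le2$, we get $\operatorname{gap}(x_t)\le m_t$, where $m$ is the sequence of Lemma 3.3 with $(a,b)=(2,k)$. By Cauchy–Schwarz, $R_T\le\sqrt T\|m\|\le\sqrt T\,B(2,k)$. $\square$

## B. Proofs of Section 4 - Safe-LinTS

### B.1. Proof of Lemma 4.1

The vectors $u=\beta_tV_t^{-1/2}z_t$ and $v=\beta_t^{i^*}A_{i^*,t}^{-1/2}(z_t-x_{i^*}^s)$ are $F_{t-1}$-measurable, and
$$\mathbf{ts}_t(z_t,i^*)-\mathbf{ucb}_t(z_t,i^*)=\big(u^\top\eta_t-\|u\|\big)+\big(v^\top\eta_t^c-k_{i^*}\|v\|\big).$$
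Given $F_{t-1}$, the two brackets are independent. By (4), they are nonnegative with probabilities at least $p_1$ and $p_2$. $\square$

### B.2. Proof of Theorem 4.2

Define
$$W_t(x,i)=(1+\rho)w_t(x)+k\rho\,w_t^i(x),\qquad m_t=2\wedge W_t(x_t,i_t),$$
$$g_t=2\wedge\inf_{(x,i)\text{ certified in round }t}\big(\operatorname{gap}(x)+W_t(x,i)\big)_+.$$
Then $g_t\in[0,2]$ is $F_{t-1}$-measurable. By Lemma 3.3, $\|m\|\le B:=B(1+\rho,k\rho)$.

With probability at least $1-4\delta$, the following three events all hold:

- the event $\mathcal E$;
- $\|\eta_t\|\le\rho$ and $\|\eta_t^c\|\le k\rho$ for all $t\le T$, by (5);
- by Lemma 4.1 and Lemma C.2 with $h_t=g_t^2/4$,
$$\|g\|^2\le\frac2p\Big(\sum_{t=1}^TI_tg_t^2+4\log\frac1\delta\Big).\tag{7}$$

Fix such an outcome. The rest of the proof is deterministic.

The first two events give $|\mathbf{ts}_t(x,i)-\mu^\top x|\le W_t(x,i)$. Hence, for every certified $(x,i)$,
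$$\mu^\top x-W_t(x,i)\le\mathbf{ts}_t(x,i)\le\mathbf{ts}_t(x_t,i_t)\le\mu^\top x_t+W_t(x_t,i_t).\tag{8}$$
Subtract the two ends from $\mu^\top x^*$, take the infimum over $(x,i)$, and use $\operatorname{gap}(x_t)\le2$. This gives
$$\operatorname{gap}(x_t)\le g_t+m_t\qquad\text{in every round.}\tag{9}$$

Suppose $I_t=1$. By Theorem 3.2, the pair $(z_t,i^*)$ is certified and $\mathbf{ts}_t(z_t,i^*)\ge\mu^\top x^*$. So (8) gives $\operatorname{gap}(x_t)\le W_t(x_t,i_t)$. Using the played pair in the infimum that defines $g_t$, we obtain
$$g_t\le2m_t\qquad\text{whenever }I_t=1.\tag{10}$$

By (7) and (10), $\|g\|^2\le8\big(B^2+\log(1/\delta)\big)/p$. By (9) and Cauchy–Schwarz,
$$R_T\le\sqrt T\big(\|g\|+\|m\|\big)\le(\sqrt8+1)\sqrt{\frac Tp\Big(B^2+\log\frac1\delta\Big)},$$
and $\sqrt8+1<4$. Each of $\rho,\beta_T,\bar\beta,\sqrt H$ is $\tilde{\mathcal O}(\sqrt d)$, so $B=\tilde{\mathcal O}(d^{3/2}\sqrt M)$. $\square$

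## C. Helpful Lemmas

Both lemmas and their proofs are standard. The first is due to Abbasi-Yadkori et al. (2011), and Varma et al. cite it without proof. The second is a Chernoff bound of the kind found in Freedman (1973).

**Lemma C.1 (Confidence region).** *Let $\|\theta\|\le S$ and $\|\phi_t\|\le L$. Suppose $\xi_t$ is $R$-sub-Gaussian given $\phi_t$ and the past. Put*
$$G_t=\lambda I+\sum_{j<t}\phi_j\phi_j^\top,\qquad \hat\theta_t=G_t^{-1}\sum_{j<t}(\theta^\top\phi_j+\xi_j)\phi_j,$$
*and let $n_t$ count the nonzero $\phi_j$ with $j<t$. With probability at least $1-\delta$, for all $t$ and $x$,*
$$|(\hat\theta_t-\theta)^\top x|\le\Big(R\sqrt{d\log(1+n_tL^2/\lambda)+2\log(1/\delta)}+\sqrt\lambda S\Big)\|x\|_{G_t^{-1}}.$$

*Proof.* Let $s_t=R^{-1}\sum_{j<t}\xi_j\phi_j$, with $s_t=0$ if $R=0$. For each $v\in\mathbb R^d$, the process $\exp\big(v^\top s_t-\frac12v^\top(G_t-\lambda I)v\big)$ is a supermartingale starting at $1$. So is its average over $v\sim\mathcal N(0,I/\lambda)$, which equals
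$$\det(G_t/\lambda)^{-1/2}\exp\big(\tfrac12\|s_t\|^2_{G_t^{-1}}\big).$$
By the maximal inequality, this average never exceeds $1/\delta$, with probability at least $1-\delta$. On that event,
$$\|s_t\|^2_{G_t^{-1}}\le d\log(1+n_tL^2/\lambda)+2\log(1/\delta).$$
Finally, $\hat\theta_t-\theta=G_t^{-1}(Rs_t-\lambda\theta)$ and $\|\lambda\theta\|_{G_t^{-1}}\le\sqrt\lambda S$. Cauchy–Schwarz gives the claim. $\square$

**Lemma C.2 (Chernoff bound).** *Let $h_t\in[0,1]$ be $F_{t-1}$-measurable. Let $I_t\in\{0,1\}$ be $F_t$-measurable, with $\mathbb P(I_t=1\mid F_{t-1})\ge p$. With probability at least $1-\delta$,*
$$\sum_{t=1}^Th_t\le\frac2p\Big(\sum_{t=1}^TI_th_t+\log\frac1\delta\Big).$$

*Proof.* Since $1-e^{-h}\ge h/2$ on $[0,1]$, we have $\mathbb E[e^{-I_th_t}\mid F_{t-1}]\le1-ph_t/2\le e^{-ph_t/2}$. Thus $\mathbb E\exp\big(\sum_t(p/2-I_t)h_t\big)\le1$, and Markov's inequality finishes the proof. $\square$
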